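# Completeness and Proof Size of Forward Symbolic Execution with Bounded Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof-producing symbolic executor can certify only what its inference rules derive, and in practice only what they derive briefly. Lindner et al. proved ten such rules sound for unstructured code. None of them is a loop rule. We determine what these rules derive, relative to the validity of their side conditions.

Assume that single instructions are executed exactly and that expressions can name existential witnesses. Then a well-formed progress structure is derivable if and only if it is sound with a uniform bound on the number of steps. For the intermediate language BIR, both assumptions hold and the bound is automatic. If $h$ is the least bound and the code has $m$ control nodes, the number of sequential compositions needed lies between $\lceil\log_2h\rceil$ and $m\lceil\log_2h\rceil+\binom m2$. At each quantifier depth, derivations are polynomially equivalent to Floyd proofs with ghost variables and a bit-vector rank.

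Finally, consider quantifier-free contracts for read-only programs, and derivations that use memory only by loading from the input. At fixed quantifier depth $d$, the worst-case derivation size is $h^{1/(d+1)}$, up to factors polynomial in $\log h$ and in the size of the program and contract. For $d=0$, the lower bound needs no restriction on memory.

## 1 Introduction

Machine code has no loop syntax on which to hang an induction. Forward symbolic execution is attractive for such code because it follows jumps wherever they lead. Lindner, Palmskog, Constable, Dam, Guanciale and Nemati [1] turned this method into a calculus. Its judgments, called *progress structures*, assert that execution from a symbolic source state reaches one of several symbolic target states. Their main result is that the ten rules of the calculus are sound, and they show that sound structures establish Hoare-style contracts.

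Soundness does not tell a user why a proof attempt fails. The executor may have chosen badly, or there may be no derivation of reasonable size. Loops make this question pressing. The calculus has no induction principle, and the example in [1] instantiates a summary of the loop body once per iteration.

We show that the unchanged rules can carry out induction over bit-vectors. A summary that lowers a counter by at least $j$, composed with itself, lowers it by at least $2j$. After logarithmically many rounds, the case in which the loop continues is infeasible. This is repeated squaring, a classical idea whose earlier uses we discuss in Sec. 8.

For an exact symbolic semantics (Sec. 3) and well-formed structures (Sec. 4), our contributions are as follows.

1. We translate between derivations and Floyd certificates with ghost variables and a bit-vector rank. Both translations are polynomial and preserve quantifier depth (Theorem 1).
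2. If expressions can name witnesses, we strengthen soundness to an equivalence: derivable means sound with a uniform step bound. We determine the number of compositions needed up to a factor depending only on the number of control nodes (Theorem 2). For BIR, this also gives a converse to the contract theorem of [1].
3. For quantifier-free contracts, we bound derivation size in terms of quantifier depth (Theorem 3). The exponent is optimal at every fixed depth for read-only programs and load-only derivations (Theorem 4).

As in [1], side conditions are semantic validities, and we do not count the cost of proving them. Our proofs have not been mechanized.

## 2 Background

### 2.1 Programs and expressions

A program has finitely many labels and a finite, nonempty list of sorted variables. A concrete state $\sigma$ consists of a label and a store. The transition relation $\to$ is deterministic and total. Halting and failure, including a jump out of the program, are modelled by self-looping labels.

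Expressions are built from *symbols*, of which every sort has infinitely many. Every sort has a default constant, equality and a conditional $\mathsf{ite}$. The sorts include the Booleans and bit-vectors of all widths, with their usual operations. Counter arithmetic is unsigned and is performed at a width that avoids overflow.

The language **has choice** if, for each formula $\psi$ and tuple $b$ of symbols, some substitution $\theta$ for $b$ makes $\psi\Rightarrow\psi\theta$ valid. The expressions in $\theta$ may use only the other symbols of $\psi$. Hilbert's choice operator provides such a $\theta$. So does a table of conditionals, when all sorts are finite and all values have constants. The latter case covers BIR, whose values we take to be bit-vectors and *memories*, that is, maps from addresses to bit-vectors.

**Size and depth.** We write expressions as straight-line programs, so that subexpressions can be shared. An instruction is a symbol, a constant, an operation on earlier values, or a binder such as a quantifier over a tuple of symbols. The body of a binder is again a straight-line program and may use earlier values.

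The *size* is the total bit width of all instructions and quantified symbols, where other sorts count as 1. The *depth* is the maximal nesting of binder bodies. Under substitution, sizes at most add and the depth is at most the larger of the two depths.

### 2.2 Running example

Let `M` be a memory of $2^w$ one-bit cells, `i` a $w$-bit register, and `p` a bit. The following program sums the memory modulo 2, and then does so again.

```
1: p := p xor ld(M,i)          4: p := p xor ld(M,i)
2: i := i + 1                  5: i := i + 1
3: if i != 0 goto 1 else 4     6: if i != 0 goto 4 else 7
```

From `i = 0` and `p = 0`, it reaches label 7 with `p = 0` after $6\cdot2^w$ steps. We shall see that its termination has a quantifier-free derivation of size polynomial in $w$, whereas its postcondition does not.

### 2.3 Challenges and approach

**C1 Syntactic matching.** Composition needs a target that is literally the source of another structure. Lemma 2 turns semantic entailments into the required rewriting steps.

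**C2 Arbitrary cycles.** Loops may overlap and have several entries. We eliminate control nodes one at a time, closing the self-loop of each by squaring.

**C3 Reuse.** A short derivation can describe an exponentially long execution. To analyse it, we run it as a program whose call stack is ghost state.

## 3 Symbolic Semantics

A symbolic state $s=(l,\delta,\phi)$ has a label $\mathit{pc}(s)$, a tuple $\mathit{store}(s)$ of expressions, and a path condition $\mathit{path}(s)$. Its symbols form the set $\Lambda(s)$. It *matches* the concrete state $(l,H(\delta))$ via an interpretation $H$ if $H(\phi)$ is true. We use total interpretations, extending partial ones by default values.

The symbolic semantics assigns successors $\mathit{symsem}(s)$ to each $s$. We assume the simulation property of [1, Thm. 1]:

> **(Sim)** If $s$ matches $\sigma$ via $H$ and $\sigma\to\sigma'$, then a member of $\mathit{symsem}(s)$ matches $\sigma'$ via $H$.

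This property permits spurious successors, so completeness needs a converse. Fix a tuple $x$ of distinct symbols, one for each variable.

**Definition 1.** The semantics is *exact* if each label $l$ has finitely many satisfiable *guards* $\eta(x)$ such that:

- exactly one guard holds for each store;
- each $\mathit{symsem}(l,x,\eta)$ is a finite set of states $(l',e,\gamma)$ over $x$, and $\gamma$ implies $(l,x)\to(l',e)$.

We call the pairs $(l,\eta)$ *nodes* and the states $(l',e,\gamma)$ the *edges* of $l$. Guards and edges are required to have depth 0.

From now on the semantics is exact. In BIR, assignments, assertions and direct jumps, conditional or not, need only the guard $\mathsf{true}$. The jump rule of [1] does not record the destination of an indirect jump in the path condition. Such a jump therefore gets one guard for each feasible destination, saying that this destination is taken. Under that guard the rule produces no other destination, so BIR is exact.

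## 4 Symbolic Execution

### 4.1 Progress structures

A progress structure $J=(s\rightsquigarrow_L\Pi)$ has a source $s$, a label set $L$, and a finite set $\Pi$ of targets. The symbols of $s$ are *bound*. The other symbols of $\Pi$ are *free*.

Following [1], $J$ is *sound* if the following holds whenever $s$ matches $\sigma$ via $H$. After a positive number of steps, all taken from labels in $L$, the execution from $\sigma$ reaches a state that some target matches via some $H'$ agreeing with $H$ on $\Lambda(s)$.

**Definition 2.** The *horizon* $h(J)$ is the least $N\ge1$ such that at most $N$ steps always suffice. It is $\infty$ if there is no such $N$.

Let $\mathit{Succ}(L)$ be the set of labels to which the edges of labels in $L$ lead.

**Definition 3.** $J$ is *well-formed* if $\mathit{pc}(s)\in L$, all target labels lie in $\mathit{Succ}(L)$, and $\mathit{path}(s)\Rightarrow\eta(\mathit{store}(s))$ is valid for some guard $\eta$ of $\mathit{pc}(s)$.

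Targets outside $\mathit{Succ}(L)$ are never reached, so deleting them changes neither soundness nor the horizon. In BIR, the guard condition matters only if the very first instruction is an indirect jump. It then asks that the source fix the destination.

We write $m$ for the number of nodes with label in $L$. We write $n$ for the total size of $J$ and of the guards and edges of $L$.

### 4.2 Inference rules

We restate the rules of [1]. Unions need not be disjoint. The only axiom is:

- **SYMBSTEP.** If $\mathit{pc}(s)\in L$, infer $s\rightsquigarrow_L\mathit{symsem}(s)$.

Six rules act on a derived structure $s\rightsquigarrow_L\Pi\cup\{t\}$, where $t=(l,\delta,\phi)$.

- **CASE.** Replace $t$ by $(l,\delta,\phi\wedge\phi')$ and $(l,\delta,\phi\wedge\neg\phi')$.
- **INFEASIBLE.** Delete $t$ if $\neg\phi$ is valid.
- **TRANSFER.** Conjoin $\phi'$ to $\phi$ if $\mathit{path}(s)$ implies $\phi'$ and contains all its symbols.
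- **SIMPLIFY.** Replace a store entry $v$ of $t$ by $v'$ and conjoin $\alpha=v''$ to $\phi$. This requires $\alpha\notin\Lambda(s)\cup\Lambda(t)$, $\Lambda(v'')\subseteq\Lambda(t)$, and validity of $\phi\wedge\alpha=v''\Rightarrow v=v'$.
- **FREESYMB_RENAME.** Replace $t$ by $t[\alpha'/\alpha]$ if $\alpha\notin\Lambda(s)$ and $\alpha'\notin\Lambda(s)\cup\Lambda(t)$.
- **CONSEQUENCE.** Strengthen $\mathit{path}(s)$ and weaken $\phi$, provided that the new source contains no free symbol of the premise.

Three rules act on whole structures.

- **RENAME.** Replace a symbol $\alpha$ everywhere by a symbol $\alpha'$ that does not occur.
- **SUBST.** Replace a bound symbol $\alpha$ everywhere by an expression $v$ that contains no free symbol of the premise.
- **SEQUENCE.** From $A=(s_A\rightsquigarrow_{L_A}\Pi_A)$ and $B=(s_B\rightsquigarrow_{L_B}\Pi_B)$, infer $s_A\rightsquigarrow_{L_A\cup L_B}(\Pi_A\setminus\{s_B\})\cup\Pi_B$, provided that no symbol of $s_A$ is free in $B$.

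A *derivation* is a finite list of *lines*, each inferred from earlier ones. A line may be used repeatedly, as a theorem may be in HOL4. The size of a derivation is the total size of its expressions, including rule parameters such as $v$. Its depth is their maximal depth.

## 5 Derivations and Floyd Certificates

### 5.1 Certificates

Let $J=(s\rightsquigarrow_L\Pi)$ have bound symbols $a$ and free symbols $b$. The formula

$$\mathit{Hit}_l(e)=\bigvee_{t\in\Pi,\ \mathit{pc}(t)=l}\big(\mathit{path}(t)\wedge\mathit{store}(t)=e\big)$$

says that a target matches $(l,e)$. The next definition is Floyd's method [2] with ghost variables.

**Definition 4.** A *certificate with bound $N$* uses a tuple $g$ of ghost symbols and a bit-vector counter $c$. Put $z=(x,g,c)$, chosen disjoint from $a$ and $b$. The certificate gives initial values $g_0(a),c_0(a)$. For each $l\in L$, it gives an invariant $I_l$, updates $g_l,c_l$, and a substitution $\theta_l$ for $b$, all over $a,z$. With $I_l=\mathsf{false}$ for $l\notin L$, the following must be valid.

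- **(V0)** $I_l\Rightarrow c<N$.
- **(V1)** $\mathit{path}(s)\Rightarrow I_{\mathit{pc}(s)}(a,\mathit{store}(s),g_0,c_0)$.
- **(V2)** For every edge $(l',e,\gamma)$ of $l\in L$,

$$I_l\wedge\gamma\ \Rightarrow\ \big(I_{l'}(a,e,g_l,c_l)\wedge c_l<c\big)\vee\mathit{Hit}_{l'}(e)\theta_l .$$

The size and depth of a certificate are measured as for derivations.

**Lemma 1.** If $I_l(a,x,g,c)$ holds, the execution from $(l,x)$ reaches, after between 1 and $c+1$ steps from labels in $L$, a state matched by a target under the same values of $a$. Hence $h(J)\le N$.

*Proof.* By (Sim), some edge describes the next step. Apply (V2) to it and use induction on $c$. The last claim follows from (V0) and (V1). ∎

**Theorem 1.** Let the semantics be exact, and let $J$ be well-formed and of depth at most $d$.

**(a)** Suppose $J$ has a certificate with bound $N$, size $C$, depth at most $d$, and $f$ ghost symbols. Put $k=\lceil\log_2N\rceil$. Then $J$ has a derivation of depth at most $d$ with at most $mk+\binom m2$ SEQUENCE lines. It has $(k+1)\,\mathrm{poly}(n,f)$ lines, each of size $(C+k+1)\,\mathrm{poly}(n)$.

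**(b)** Suppose $J$ has a derivation of size $S$ and depth at most $d$, with $q$ SEQUENCE lines. Then $J$ has a certificate with bound $2^q$, size $\mathrm{poly}(n,S)$ and depth at most $d$.

Since $f\le C$ and we can always take $N\le2^C$, the two proof formats are polynomially equivalent.

### 5.2 From certificates to derivations

We first address C1.

**Lemma 2.** Suppose $s\rightsquigarrow_L\Pi\cup\{(l,\delta,\phi)\}$ has been derived. For $1\le i\le r$, let $u_i=(l,\delta_i,\phi_i)$, let $\theta_i$ be a substitution for $\Lambda(u_i)\setminus\Lambda(s)$, and put

$$\chi_i=\phi_i\theta_i\wedge(\delta_i\theta_i=\delta).$$

If $\mathit{path}(s)\wedge\phi\Rightarrow\bigvee_i\chi_i$ is valid, then $s\rightsquigarrow_L\Pi\cup\{u_1,\dots,u_r\}$ follows without SEQUENCE. The number of new lines per $u_i$ is linear in the number of variables and substituted symbols.

*Proof.* TRANSFER $\mathit{path}(s)$ to the target. Apply CASE with $\chi_1$, then with $\chi_2$ on the negative half, and so on. INFEASIBLE deletes the last negative half.

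The $i$th remaining piece has the conjunct $\chi_i$. It therefore contains the symbols of $\theta_i(\beta)$ for every substituted symbol $\beta$. We transform this piece in four stages.

1. For each $\beta$, SIMPLIFY adds $\beta^*=\theta_i(\beta)$ with $\beta^*$ fresh, leaving the store unchanged.
2. The path condition now implies $\delta=\delta_i[\beta^*/\beta]$. SIMPLIFY replaces the store entries accordingly, each time with a fresh Boolean $\alpha$ and $v''=\mathsf{true}$.
3. CONSEQUENCE weakens the path condition to $\phi_i[\beta^*/\beta]$.
4. The piece is now $u_i[\beta^*/\beta]$. No $\beta$ occurs in it or in $s$, so FREESYMB_RENAME turns each $\beta^*$ into $\beta$. ∎

*Proof of Theorem 1(a).* CONSEQUENCE needs at least one target. We therefore add $(l',\mathit{store}(s),\mathsf{false})$ to $\Pi$ for every $l'\in\mathit{Succ}(L)$, and delete the added states by INFEASIBLE at the end.

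Let $z'$ and $z''$ be fresh copies of $z$. For a node $\nu=(l,\eta)$ with $l\in L$, let $I_\nu(z)$ be $I_l\wedge\eta$, padded with equations $\beta=\beta$ so that all of $a$ and $z$ occur. Define

$$s_\nu=(l,\ x,\ I_\nu(z)),\qquad T_\nu^j=(l,\ x',\ I_\nu(z')\wedge c'+j\le c).$$

A *$\nu$-summary* is a derived structure with source $s_\nu$ and label set $L$. Its targets must be *links* $T_\rho^j$ and *exits*, which are members of $\Pi$. It must have at least one exit.

**One step.** Apply SYMBSTEP to $(l,x,\eta)$. There is a target because $\eta$ is satisfiable, and there are no free symbols. CONSEQUENCE therefore strengthens the source to $s_\nu$.

Use Lemma 2 to replace each edge $(l',e,\gamma)$ by:

- all members of $\Pi$ with label $l'$, using $\theta_l$;
- if $l'\in L$, the links $T^1_\rho$ for all nodes $\rho$ of $l'$, using $z'\mapsto(e,g_l,c_l)$.

The hypothesis of the lemma follows from (V2), since the guards of $l'$ cover all stores. We obtain an initial $\nu$-summary. Every member of $\Pi$ is an exit of some initial summary.

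**Composition.** Let $A$ be a $\nu$-summary, $B$ a $\rho$-summary, and $j\ge1$. In $B$, RENAME $z'$ to $z''$ and then $z$ to $z'$. Its free symbols now lie among $z''$ and $b$. CONSEQUENCE can thus strengthen its source to $T^j_\rho$, whose symbols are $a,z',c$. TRANSFER $c'+j\le c$ to its links.

The symbols $a,z$ of $s_\nu$ are not free in the result, so SEQUENCE applies with $A$ as first premise. It removes $T_\rho^j$ from $A$, if present, and adds the exits of $B$. Each link $T^i_\tau$ of $B$ contributes a target with store $x''$ and path condition

$$I_\tau(z'')\ \wedge\ c''+i\le c'\ \wedge\ c'+j\le c .$$

Lemma 2, with $z'\mapsto z''$, rewrites this target to $T^{i'}_\tau$ for any chosen $1\le i'\le i+j$. We again have a $\nu$-summary, at the cost of one SEQUENCE line.

**Elimination.** Order the nodes $\nu_1,\dots,\nu_m$ so that $\nu_m$ is the node of $s$ given by Definition 3. Before round $i$, we have summaries $D_i,\dots,D_m$ for $\nu_i,\dots,\nu_m$, whose links lie among $T^1_{\nu_i},\dots,T^1_{\nu_m}$. The initial summaries start this process.

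In round $i$, replace $D_i$ by its composition with itself $k$ times, using $j=1,2,\dots,2^{k-1}$. Each time, give the link to $\nu_i$ the superscript $2j$ and all other links the superscript 1.

The final link to $\nu_i$, if there is one, requires $c\ge2^k$. The source implies $c<N\le2^k$ by (V0), so TRANSFER and INFEASIBLE delete it. Now compose each of $D_{i+1},\dots,D_m$ with $D_i$, using $j=1$ and keeping all superscripts 1. This removes their links to $\nu_i$ and completes the round.

**Instantiation.** After round $m$, the summary $D_m$ has no links and has received every exit. It is thus $s_{\nu_m}\rightsquigarrow_L\Pi$. SUBST replaces $z$ by $(\mathit{store}(s),g_0,c_0)$. These expressions contain only bound symbols from $a$, and $\Pi$ is unaffected. By (V1) and well-formedness, CONSEQUENCE changes the source to $s$.

**Cost.** Round $i$ uses $k+m-i$ compositions, for a total of $mk+\binom m2$. Each composition, each initial summary and the instantiation take $\mathrm{poly}(n,f)$ lines. Every line is assembled from $\mathrm{poly}(n)$ copies of the certificate, the guards, the edges and $J$. The assembly uses only substitution, connectives, equality and counter arithmetic. This gives the bounds on size and depth. ∎

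### 5.3 From derivations to certificates

We now read each line as a procedure that calls its premises. This makes the soundness argument of [1] executable.

*Proof of Theorem 1(b).* A *frame* for a line with source $s'$ is an interpretation $H$ of $\Lambda(s')$ that satisfies $\mathit{path}(s')$. A *result* of $H$ at $\sigma$ is a pair $(t,H')$, where $t$ is a target of that line, $H'$ agrees with $H$ on $\Lambda(s')$, and $t$ matches $\sigma$ via $H'$. Write $H\triangleleft H'$ for the interpretation that follows $H$ on $\Lambda(s')$ and $H'$ elsewhere.

**Rules with one premise.** A frame $H$ for the conclusion determines a *callee frame* for the premise. Extend $H$ by default values. For SUBST, set $\alpha$ to $H(v)$. For RENAME, swap $\alpha$ and $\alpha'$. Then restrict to the bound symbols of the premise. The two sources match the same concrete state via their frames.

A result $(t,H')$ of the callee frame converts to a result of $H$ at the same state. We take the target corresponding to $t$ and choose the interpretation as follows.

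- *CASE, INFEASIBLE, TRANSFER.* Keep $H'$. For CASE, the value $H'(\phi')$ selects the half. An infeasible target cannot be $t$. A transferred conjunct holds because $H'$ satisfies the source condition.
- *SIMPLIFY, FREESYMB_RENAME.* If $t$ is the modified target, use $H'[\alpha\mapsto H'(v'')]$ or $H'[\alpha'\mapsto H'(\alpha)]$, respectively. The updated symbol occurs neither in the source nor in $t$. Otherwise keep $H'$.
- *RENAME.* Swap back.
- *CONSEQUENCE, SUBST.* Use $H\triangleleft H'$. No bound symbol of the conclusion is free in the premise. Hence $H\triangleleft H'$ agrees with $H'$ on all symbols of the premise, for SUBST after $\alpha$ is set to the value of $v$.

**Rule SEQUENCE.** The callee frame for $A$ is $H$. A result $(t,H_1)$ with $t\ne s_B$ is already a result for the conclusion.

If $t=s_B$, then $H_1$ restricts to a frame for $B$, via which $s_B$ matches the current state. This frame agrees with $H$ on $\Lambda(s_A)\cap\Lambda(s_B)$. For any frame with this agreement, a result $(t',H_2)$ converts to $(t',H\triangleleft H_2)$, because no symbol of $s_A$ is free in $B$.

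**Stacks.** A *stack at $\sigma$* is a path that starts at the last line, called the root, and descends through premises to a SYMBSTEP line. Each SEQUENCE line on it is marked *first* or *second*, according to the premise taken. Each line on it carries a frame, subject to three conditions:

- the frame of a sole or first premise is the callee frame;
- the frame of a second premise agrees with that of the conclusion on their shared bound symbols;
- the source of the SYMBSTEP line matches $\sigma$ via its frame.

The label of $\sigma$ then lies in $L$, since label sets only grow towards the root. A root frame yields an initial stack by descending through sole and first premises.

Suppose $\sigma\to\sigma'$. By (Sim), the last frame of a stack at $\sigma$ has a result at $\sigma'$. Convert it upwards until one of two things happens.

1. The root obtains a result. A target of $J$ then matches $\sigma'$.
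2. A SEQUENCE line marked *first* receives the target $s_B$. Mark it *second*, give $B$ the frame just described, and descend through sole and first premises. This gives a stack at $\sigma'$ with the same root frame.

**Counter.** Give a SYMBSTEP line weight 1, and any other line the sum of the weights of its premises. The maximal weight so far can grow only at a SEQUENCE line, where it at most doubles. The root therefore has weight at most $2^q$.

The *count* of a stack is the sum of the weights of the second premises of its lines marked *first*. By induction, a path from a line of weight $W$ contributes at most $W-1$. Counts are thus below $2^q$. In case 2, the contribution $\mathrm{weight}(B)$ and all contributions below it are replaced by at most $\mathrm{weight}(B)-1$. The count therefore decreases.

**Encoding.** No line occurs twice on a path. It suffices to use one ghost copy of the bound symbols of each line, and one ghost bit for each SEQUENCE line. The bits determine the path. Let $I_l$ say that the ghosts describe a stack at $(l,x)$ with root frame $a$ and count $c$.

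The initial stack defines $g_0,c_0$. Case 1 defines $\theta_l$, and case 2 defines $g_l,c_l$. By exactness, every enabled edge describes the actual next state, so (V0)–(V2) hold.

The next state is computed from the edges. Upward conversion is one pass through the lines in increasing order, and descent is one pass in decreasing order. At each line, a pass conditionally evaluates that line's expressions and updates the values of the finitely many symbols of the derivation. These computations, and the test $I_l$, are straight-line programs of size $\mathrm{poly}(n,S)$ and depth at most $d$. ∎

### 5.4 Symbolic execution example

Consider termination of the running example. At label 4, exactly $3(2^w-i)$ steps remain, and at label 5 one fewer. At label 6, the number is $1+3((-i)\bmod2^w)$. At labels 1–3, add $3\cdot2^w$ to the corresponding expression.

Let $I_l$ equate $c+1$ with this number, and let $c_l=c-1$. For a target at label 7 with an unconstrained store, this is a quantifier-free certificate with $m=6$ and $k=w+3$. Theorem 1 gives a quantifier-free derivation of polynomial size with $6w+33$ compositions. For $w=32$, that is 225 compositions for an execution of more than $2.5\cdot10^{10}$ steps.

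## 6 Completeness

By Theorem 1, completeness reduces to finding a certificate. Choice is needed because the rules introduce the value of a free symbol by naming it with an expression.

**Theorem 2.** Let the semantics be exact, let the language have choice, and let $J$ be well-formed. Then $J$ is derivable if and only if $h=h(J)$ is finite. In that case, the least number $q(J)$ of SEQUENCE lines in a derivation satisfies

$$\lceil\log_2h\rceil\ \le\ q(J)\ \le\ m\lceil\log_2h\rceil+\binom m2 .$$

Some derivation meets the upper bound with $(1+\log_2h)\,\mathrm{poly}(n)$ lines in total. If all sorts are finite, as in BIR, then $J$ is derivable if and only if it is sound.

*Proof.* A derivation with $q$ SEQUENCE lines gives $h\le2^q$, by Theorem 1(b) and Lemma 1.

Conversely, let $h$ be finite. For each label $l'$, choose a substitution $\theta^{l'}$ for $b$ such that $\mathit{Hit}_{l'}(x)$ implies $G_{l'}(x):=\mathit{Hit}_{l'}(x)\theta^{l'}$. Then $G_{l'}(x)$ says that a target matches $(l',x)$ for some values of $b$.

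Let $R^j_l$ be false if $j=0$ or $l\notin L$. Otherwise put

$$R^{j}_l(x)=\bigvee_{(l',e,\gamma)\text{ edge of }l}\gamma\wedge\big(G_{l'}(e)\vee R^{j-1}_{l'}(e)\big).$$

By exactness and (Sim), $R^j_l$ says that a target is reached within $j$ steps. Take no ghosts, and set

$$I_l=\bigvee_{j<h}\big(c=j\wedge R_l^{j+1}\big),\qquad c_0=h-1,\qquad c_l=c-1 .$$

Let $\theta_l$ use conditionals to select $\theta^{l'}[e/x]$ for an enabled edge $(l',e,\gamma)$.

Condition (V0) is immediate, and (V1) is the definition of $h$. For (V2), either the next state is matched, with witnesses $\theta_l$, or $c>0$ and a target is reached within $c$ further steps. Theorem 1(a) now gives the derivation.

If all sorts are finite, $\Lambda(s)$ has finitely many interpretations. A sound structure then has a finite horizon. ∎

**The coefficient $m$ is optimal for general exact semantics.** Take $m$ consecutive instructions, each of which decrements a $k$-bit register and repeats until the result is zero. Starting from zero, each executes $2^k$ times. The structure asserting termination has $h=m2^k$.

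Fix one of the labels, $l$. By Sec. 5.3, one-premise rules preserve the executions that witness soundness, and SEQUENCE concatenates at most two of them. Visits to $l$ are consecutive, so both parts can execute $l$ only if the second premise starts at $l$. The bound on visits to $l$ can grow only at such a line, where it at most doubles. Each label thus needs $k$ SEQUENCE lines of its own, and $q(J)\ge m\log_2h-m\log_2m$.

**Unbounded loops.** Over the natural numbers, termination of a countdown from an arbitrary value is sound but has infinite horizon. It is therefore not derivable. The usual well-founded rule [2] closes this gap. In the notation of Sec. 5.2, with $c$ now of sort $\mathbb N$, it reads:

> **LOOP.** From $s_\nu\rightsquigarrow_L\Gamma\cup\{T^1_\nu\}$, infer $s_\nu\rightsquigarrow_L\Gamma$, provided that symbols of $z$ occur in $\Gamma$ only in path conjuncts $c'+1\le c$.

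Its soundness follows by induction on $c$. If the link is reached, apply the induction hypothesis with the values of $z'$ in place of $z$. Then restore the old values of $z$. This raises $c$ and so preserves the match with $\Gamma$.

Suppose the language has choice and expresses $R_l^{c+1}$ uniformly in $c$, as higher-order logic does. Then the eleven rules derive every sound, well-formed structure. Indeed, take $I_l=R_l^{c+1}$, obtain $c_0$ by choice, and replace each squaring phase of Sec. 5.2 by LOOP.

## 7 Application: Contracts and Their Proof Size

In this section, values are bit-vectors and memories, and the only binders are quantifiers. The operations on memories are constants, $\mathsf{ld}$, $\mathsf{st}$, $\mathsf{ite}$ and equality.

### 7.1 Contracts

A contract has an entry $l_0\in L$, a precondition $P(a)$ and postconditions $Q_l(a,b)$. It holds if execution from every $(l_0,a)$ satisfying $P$ leaves $L$, and first does so in a state $(l,b)$ satisfying $Q_l$. We assume that $P$ fixes the guard of $l_0$. The contract holds exactly when the well-formed structure

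$$(l_0,a,P)\rightsquigarrow_L\{(l,b,Q_l):l\in\mathit{Succ}(L)\setminus L\}\tag{1}$$

is sound.

The contract theorem [1, Thm. 2] requires a sound structure whose source covers the precondition, whose targets imply the postcondition, and whose target labels lie outside $L$. Structure (1) meets these three conditions by construction. By Theorem 2, every true BIR contract of this form can therefore be proved by the method of [1]. This includes exact best-case and worst-case bounds on a cycle counter that does not wrap.

### 7.2 Upper bounds

Theorem 2 bounds the number of lines, but the expressions in them may be large. Quantifiers reduce their size.

Call a collection of expressions *load-only* if its only memory-valued subexpression is one fixed symbol $\mu$. Call a program and contract *read-only* if the guards, the edges and (1) are load-only, where the memory component of $x$, $a$ and $b$ is taken to be $\mu$.

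**Theorem 3.** Suppose a contract with quantifier-free $P$ and $Q_l$ holds and takes at most $N\ge2$ steps. Let $d\ge0$ and $B=\lceil N^{1/(d+1)}\rceil$.

**(a)** Structure (1) has a derivation of depth at most $d$ and size $\mathrm{poly}(n,d,B)$, where quantifiers may range over memories. For $d=\lceil\log_2N\rceil$, this size is $\mathrm{poly}(n,\log N)$.

**(b)** In the read-only case, it has a load-only derivation of depth at most $d$ and size $B\cdot\mathrm{poly}(n,d,\log N)$.

*Proof.* Encode labels as bit-vectors. From the edges, build a quantifier-free expression $F$ that performs one step on states with label in $L$ and fixes all other states.

Let $Y=(y_0,\dots,y_B)$ be a tuple of states. For $u\le B^{j+1}$, we define a formula $K_j(Y,u)$ saying that

$$y_i=F^{\min(u,\,iB^j)}(y_0)\quad\text{for all }i\le B.$$

For $j\ge1$, write $u_i=\min(u,(i+1)B^j)-\min(u,iB^j)$. Put

$$K_0(Y,u)=\bigwedge_{i<B}y_{i+1}=\mathsf{ite}(i<u,\ F(y_i),\ y_i),$$

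$$K_j(Y,u)=\forall i,Y'.\ \big(i<B\wedge y'_0=y_i\wedge K_{j-1}(Y',u_i)\big)\Rightarrow y'_B=y_{i+1}.$$

We have $u_i\le B^j$. By induction, for each $i<B$ exactly one $Y'$ satisfies the antecedent, and it has $y'_B=F^{u_i}(y_i)$. So $K_j$ has the stated meaning. The formula $K_d$ has depth $d$ and size $B\cdot\mathrm{poly}(n,d,\log N)$.

Take $Y$ as the ghost state. With $u=N-1-c$, let

$$I_l\ =\ P(a)\wedge c<N\wedge y_0=(l_0,a)\wedge K_d(Y,u)\wedge y_B=(l,x).$$

Initially $c=N-1$ and every $y_i$ is $(l_0,a)$. The update decrements $c$ and sets $y_i$ to $F(y_B)$ for all $i$ with $iB^d>u$. The substitution $\theta_l$ sends $b$ to the next store.

Conditions (V0) and (V1) are immediate. For (V2), the invariant implies that $(l,x)$ is reached after $u$ steps without leaving $L$. If the next label is in $L$, then $u+1<N$, so $c>0$ and the update restores the invariant. Otherwise the contract gives the postcondition. Theorem 1(a) proves (a), since $\log_2N\le(d+1)B$.

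For (b), omit the memory from $Y$ and $Y'$, and pack $Y$ into one bit-vector. Thus $f=1$. In Sec. 5.2, treat $\mu$ as part of $a$ rather than $z$, and keep it as the memory component of $x$, $x'$ and $x''$. The construction then introduces no other memory expression, and its size bound gives (b). ∎

### 7.3 Lower bounds

Let $J_w$ be the read-only contract structure of the running example:

$$(1,\ (\mu,a_i,a_p),\ a_i=0\wedge a_p=0)\ \rightsquigarrow_{\{1,\dots,6\}}\ \{(7,\ (\mu,b_i,b_p),\ b_p=0)\}.$$

Here $n=O(w)$ and the horizon is $N=6\cdot2^w$. We show that any derivation must, between the two loops, describe the memories of even parity. We then use the following result.

> **Håstad's theorem [3].** There is a constant $r_0$ with the following property. Let $k\ge2$, $r>r_0^k$ and $t=r^{1/(k-1)}/10$. No depth-$k$ AND/OR circuit over literals, with bottom fan-in at most $t$ and at most $2^t$ gates above the bottom level, computes the parity of $r$ bits or its complement.

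**Theorem 4.**

**(a)** Every quantifier-free derivation of $J_w$ has size $\Omega(N)$, even if it uses further memory symbols and all memory operations.

**(b)** For each fixed $d$, every load-only derivation of $J_w$ of depth at most $d$ has size $\Omega(N^{1/(d+1)})$.

*Proof.* Fix a derivation of size $S$. For a memory $M$, let $\sigma_M=(4,(M,0,0))$. We claim that

$$\text{there is a stack at }\sigma_M\iff M\text{ has even parity.}\tag{2}$$

If $M$ is even, the execution from $(1,(M,0,0))$ passes through $\sigma_M$ before reaching label 7. The construction of Sec. 5.3 maintains a stack until then. Conversely, a stack at $\sigma_M$ satisfies the invariant of that section. By Lemma 1, the execution from $\sigma_M$ ends with $p=0$, so $M$ is even.

There are at most $2^S$ marked paths $\pi$. For each, let $\Phi_\pi$ say that given frames form a stack at $\sigma_M$ along $\pi$. This formula consists of renamed copies of the sources and substituted expressions on $\pi$, together with equations between frames and the final matching condition. No line occurs twice on $\pi$. Hence $\Phi_\pi$ has size $O(S)$ and no greater depth than the derivation.

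**Part (a).** Let $t=O(S)$ bound both the size of every $\Phi_\pi$ and the total number of memory constants in these formulas. Suppose $t+1\le2^w/4$.

At most $t\cdot2^{0.82\cdot2^w}$ memories lie within Hamming distance $2^w/4$ of one of the constants. For large $w$, some even $M$ therefore lies farther than this from all of them. By (2), some $\Phi_\pi$ holds for $M$ and suitable frames.

In this evaluation, let $A$ be the set of addresses used by loads and stores on memories of the sort of $M$. Then $|A|\le t$, so we can choose an address $j\notin A$. Define $\tau$ to flip cell $j$ of every memory of this sort that agrees with $M$ outside $A\cup\{j\}$, and to fix all other values.

The map $\tau$ is an involution, so it preserves equality and disequality. It fixes the constants, by the choice of $M$. It commutes with $\mathsf{ite}$, and with loads and stores at addresses in $A$. By induction on instructions, applying $\tau$ to all inputs applies $\tau$ to every intermediate value.

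Thus $\Phi_\pi$ also holds for the odd memory $\tau(M)$, contradicting (2). Hence $t+1>2^w/4$ and $S=\Omega(N)$.

**Part (b).** Let $\Sigma_k(t)$ be the class of predicates

$$\exists y_1\,\forall y_2\cdots Q\,y_k.\ D_{y_1,\dots,y_k}(M),$$

where each $y_i$ has $t$ bits and each $D$ is a decision tree of depth at most $t$. Let $\Pi_k(t)$ be the class of their complements.

Consider a load-only formula of size $t$ and depth at most $d$, with its bit-vector inputs fixed. We show by induction on $d$ that it and its negation lie in $\Sigma_{d+1}(t)$.

Guess the values of its top-level Boolean and bit-vector instructions. The output and the operations on these values can be checked without reading $M$. Each load needs one query. For a quantifier instruction of size $t_i$, apply the induction hypothesis to its body or to the negation of its body. The guessed truth value can then be checked in $\Sigma_d(t_i)$ or $\Pi_d(t_i)$. Conjoin all checks and merge corresponding quantifier blocks. The parameters add, which gives $\Sigma_{d+1}(t)$.

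In a load-only derivation, $\mu$ is bound in every line, and every frame of a stack at $\sigma_M$ gives it the value $M$. The path and the remaining frame values take $O(S)$ bits. Guessing these too, (2) places even parity in $\Sigma_{d+1}(t)$ for some $t=O(S)$.

Expand the quantifiers into gates. Write each decision tree as a DNF or CNF, so that its top gate merges with the last quantifier. The resulting circuit has depth $d+2$, bottom fan-in at most $t$, and at most $(d+1)2^{dt}$ gates above the bottom level. For fixed $d$, Håstad's theorem gives $t=\Omega(2^{w/(d+1)})$. ∎

By Theorems 3 and 4, the least size of a load-only derivation of $J_w$ at fixed depth $d$ is $N^{1/(d+1)}$, up to a polylogarithmic factor. Quantifier-free derivations of $J_w$ need size exponential in $w$, while depth $O(w)$ permits size polynomial in $w$.

## 8 Related Work

The calculus, its soundness and the contract theorem are due to Lindner et al. [1]. They give neither a completeness theorem nor bounds on derivations. De Boer and Bonsangue [4] and Voogd et al. [5] prove that symbolic and concrete execution paths correspond. Their notion of completeness is close to our single-step assumptions and does not concern the derivability of summaries.

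Relative completeness goes back to Cook [6]. Tan and Appel [7] prove completeness of a logic for unstructured code, and Lundberg et al. [8] give a logic for its total correctness. These logics have dedicated rules for cycles. Theorem 2 needs none, and it also bounds proof length from both sides. Our LOOP rule only adapts the classical method of [2].

Repeated squaring underlies Savitch's theorem [9]. Krajíček and Pudlák [10] use doubling to simulate induction in quantified propositional calculi. In verification, the closest technique is the transition power abstraction of Blicha et al. [11], which overapproximates exponentially many transitions. Section 5.2 combines this idea with the state elimination method of automata theory, within the rules of [1].

Section 5.3 resembles the extraction of local search problems from proofs by Buss and Krajíček [12]. Pudlák and Thapen [13] and Fleming et al. [14] use that connection to compare propositional proof systems. Certificates with auxiliary state also appear as witness circuits in hardware model checking [15].

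The checkpoints in Theorem 3 follow Nepomnjaščiĭ [16]. The use of determinism to spend only one quantifier block per level follows Fortnow and van Melkebeek [17]. Theorem 4 relies on [3] and on the translation of quantifiers into circuits by Furst, Saxe and Sipser [18]. Its extraction of a predicate from a proof is in the spirit of feasible interpolation. Our contribution is a pair of translations tight enough to carry both bounds over to derivations with the same exponent.

## 9 Conclusion

With an exact semantics and choice, the ten rules of [1] derive precisely the well-formed progress structures of finite horizon. For BIR, these are all the sound, well-formed structures. An executor can compile an invariant with a bit-vector rank into the existing rules at polynomial cost, without extending its trusted core. For read-only programs, quantifier-free contracts and load-only derivations, we also found the exact worst-case exponent of proof size at every fixed quantifier depth. Our lower bounds do not cover quantified derivations with auxiliary memories. Implementing the compilation in HolBA is left for future work.
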